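# Optimal Complexity of Partial Projected Gradient Methods for Linearly Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Partial SPG iteration of Andretta, Birgin and Martínez projects onto the linear constraints that lie within a distance $\delta$ of the current feasible point, and truncates the step at the boundary. We determine how $\delta$ affects the number of iterations. Suppose that $\nabla f$ is $L$-Lipschitz and that $f$ can decrease by at most $\Delta\ge\varepsilon^2/L$. With steplength $1/L$, the iteration finds an $\varepsilon$-stationary point in $O\big(L\Delta\varepsilon^{-2}\max\{1,(\varepsilon/L\delta)^{2/3}\}\big)$ iterations on every polyhedron. In high dimension, this order is optimal among all methods that learn the constraints from nearly active sets and ratio tests at feasible points. Because the exponent is less than one, summable tolerances suffice for convergence. This yields an active-set method that adds one constraint at a time and, given a positive feasibility tolerance, has a complexity bound independent of dimension and degeneracy. For convex $f$ we give an accelerated method whose dependence on $\delta$ is also optimal in high dimension, including its logarithmic factor, unless the accuracy is exponentially small.

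**Key words:** Linearly constrained optimization, spectral projected gradient method, active set methods, degeneracy, worst-case complexity.

## 1 Introduction

Since Zoutendijk's 1960 work on feasible directions [16], primal methods have avoided jamming by taking nearly active constraints into account. Powell's tolerant algorithm [14] is a well-known example. Andretta, Birgin and Martínez [1] brought this idea to the Spectral Projected Gradient method [3]. Their Partial SPG (PSPG) iteration projects onto the constraints whose slack is at most $\delta$ and recovers feasibility by a ratio test.

They observed that a large $\delta$ makes projections expensive, while a small $\delta$ hides the geometry of the feasible set. They proved finite termination for tolerances bounded away from zero, and remarked that convergence could not be proved if only active constraints were kept.

Their proof rests on the classical observation that a step stopped by an omitted constraint has length at least $\delta$. Made quantitative, it bounds the number of such steps by $O(\Delta/(\varepsilon\delta))$. We show that this is not the true order. A very short step forces the next direction to turn sharply, and a sharp turn lowers the stationarity measure. The measure can grow back only in proportion to the distance travelled, so most steps must be much longer than $\delta$ when $\delta$ is small.

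The results are the following.

1. For smooth nonconvex problems and $\delta\le\varepsilon/L$, PSPG needs only $O(L^{1/3}\Delta\,\varepsilon^{-4/3}\delta^{-2/3})$ iterations, assuming $L\Delta\ge\varepsilon^2$. No momentum is involved. A mild restriction on steplengths and internal iterations is imposed after a step stopped by the boundary (Corollary 4.1).
2. In high dimension this bound is optimal, even for randomized methods. Methods that see only the part of the feasible set within distance $\delta$ need order $\Delta/(\varepsilon\delta)$ calls (Theorem 6.1).
3. If an arbitrarily small violation of the constraints is tolerated, it suffices to project onto at most $n+1$ active constraints, only one of which is new. The number of iterations is polynomial in the inverse tolerances and independent of $n$ and of the number of constraints (Corollary 4.2).
4. For smooth convex problems with a solution within distance $R$, a feasible accelerated method needs $O\big(\sqrt{LR^2/\varepsilon}+(R\ell/\delta)^{2/3}\big)$ iterations. Here $\ell=\ln(2\Delta/\varepsilon)$, and $2\le\ell\le(R/\delta)^2$ is assumed. In high dimension the second term is optimal, already for linear programming (Theorems 5.1 and 6.2).

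The closest earlier work is ball acceleration [6, 7]. It minimizes a Lipschitz convex function with about $(R/\delta)^{2/3}$ minimizations over balls of radius $\delta$, up to logarithmic factors. Those balls are centered at extrapolated points, which would be infeasible here. The second part of Theorem 6.1 shows that balls with feasible centers do not suffice for our nonconvex bound. Other local descriptions of the feasible set have been used in [12], with infeasible iterates, and in [15], with linear minimization over small balls.

Several ingredients are borrowed. Retaining the binding constraints so that a subproblem value improves is familiar from dual active-set and bundle methods [9, 11]. The shifts used in item 3 come from the EXPAND procedure [8], which by itself does not prevent cycling in the simplex method [10]. The convex algorithm combines the scheme of [2] with the momentum damping of [5]. The lower bounds follow the chain technique of [4, 7, 13].

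Section 2 states the problem and Section 3 gives the main algorithm. Its complexity is analyzed in Section 4. Section 5 deals with convex problems, Section 6 contains the lower bounds, and Section 7 discusses limitations.

**Notation**

The symbol $\|\cdot\|$ is the Euclidean norm, $B(z,\delta)$ is a closed ball, and $P_Q$ is the projection onto $Q$.

## 2 Statement of the problem

We consider
$$\text{Minimize } f(x)\ \text{ subject to }\ x\in\Omega=\{x\in\mathbb R^n \mid C_i(x)\equiv(a^i)^Tx-b_i\le0,\ i=1,\dots,p\}. \tag{1}$$
The rows are scaled so that $\|a^i\|=1$, and a point $x^0\in\Omega$ is given. The polyhedron may be degenerate or unbounded, and its interior may be empty. As in [1], let
$$I(z,\delta)=\{i\mid C_i(z)\ge-\delta\},\qquad \Omega(z,\delta)=\{x\mid C_i(x)\le0 \text{ for all } i\in I(z,\delta)\}.$$

A *ratio test* from $x\in\Omega$ along $d$ returns $t_{\rm break}=\max\{t\in[0,1]\mid x+td\in\Omega\}$. If $t_{\rm break}<1$, it also returns a *blocking* constraint $i$, one for which $(a^i)^Td>0$ and $C_i(x+t_{\rm break}d)=0$.

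A point $x\in\Omega$ is *$(\varepsilon,\sigma)$-stationary* if $\|P_\Omega(x-\sigma\nabla f(x))-x\|\le\sigma\varepsilon$. By $\varepsilon$-stationary we mean $(\varepsilon,1/L)$-stationary.

Let $Q$ be a closed convex set containing $x$. Write
$$g=\nabla f(x),\qquad y=P_Q(x-\sigma g),\qquad e=(y-x)/\sigma,\qquad \mu=-g-e.$$
Then $\mu^T(z-y)\le0$ for all $z\in Q$. Taking $z=x$ gives $\mu^Te\ge0$. We define $\chi(x,Q,\sigma)\ge0$ by
$$\chi^2=\max_{z\in Q}\Big\{-\frac{2g^T(z-x)}{\sigma}-\frac{\|z-x\|^2}{\sigma^2}\Big\}=-2g^Te-\|e\|^2=\|e\|^2+2\mu^Te. \tag{2}$$
Thus $\chi\ge\|e\|$, and $\chi$ does not decrease when $Q$ is enlarged. In particular, if $x\in\Omega\subset Q$ and $\chi(x,Q,\sigma)\le\varepsilon$, then $x$ is $(\varepsilon,\sigma)$-stationary.

## 3 Main Algorithm

We allow the right-hand sides to vary, so that one analysis covers both PSPG and an active-set method.

**Algorithm 3.1. (Main Algorithm)**
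Let $\varepsilon>0$, $\sigma_{\min}>0$ and $\alpha\in(0,1/2]$. Set $k\leftarrow0$.

**Step 1.** Choose $\delta_k>0$, $\sigma_k\ge\sigma_{\min}$, $b^k\in\mathbb R^p$ and $I_k\subset\{1,\dots,p\}$ satisfying Assumption A1 below. Let $\Omega_k$ be defined by $(a^i)^Tz\le b_i^k$ for all $i$, and $Q_k$ by the same inequalities for $i\in I_k$.

**Step 2.** Compute $y^k=P_{Q_k}(x^k-\sigma_k\nabla f(x^k))$, $d^k=y^k-x^k$ and $\chi_k=\chi(x^k,Q_k,\sigma_k)$. Let $J_k\subset I_k$ be a set of at most $n$ constraints, active at $y^k$, whose normals generate a cone containing $x^k-\sigma_k\nabla f(x^k)-y^k$. If $\chi_k\le\varepsilon$, stop.

**Step 3.** Compute $t_{\rm break}$ for $x^k$ and $d^k$ in $\Omega_k$. Starting from $t=t_{\rm break}$, replace $t$ by a number in $[0.1t,0.9t]$ until
$$f(x^k+td^k)\le f(x^k)+\alpha t\nabla f(x^k)^Td^k. \tag{3}$$
Call the accepted value $t_k$.

**Step 4.** If $t_k=t_{\rm break}<1$, declare the iteration *blocked*, let $i_k$ be the blocking constraint, and set $x^{k+1}=x^k+t_kd^k$. Otherwise, let $x^{k+1}$ be any point of $\Omega_k$ with $f(x^{k+1})\le f(x^k+t_kd^k)$. Set $k\leftarrow k+1$ and go to Step 1.

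The set $J_k$ exists by the optimality conditions of the projection and Carathéodory's theorem. The freedom in Step 4 accommodates internal iterations on faces.

**Assumption A1**

- *The point $x^k$ belongs to $\Omega_k$, and $b_i^k-(a^i)^Tx^k\ge\delta_k$ for all $i\notin I_k$.*
- *If iteration $k-1$ was blocked, then $\sigma_k\ge(1-t_{k-1})\sigma_{k-1}$, and every $i\in J_{k-1}\cup\{i_{k-1}\}$ satisfies $i\in I_k$ and $b_i^k=b_i^{k-1}$.*

The condition on $\sigma_k$ is a safeguard that can be applied to the spectral coefficient. Two rules supply the remaining conditions.

**Rule P (partial projection).** Take $\delta_k=\delta$, $b^k=b$ and $I_k=I(x^k,\delta)$.

This is the PSPG iteration of [1]. The required constraints are retained automatically. After a blocked iteration $i_k$ is active, and $C_i(x^{k+1})=(1-t_k)C_i(x^k)\ge-\delta$ for $i\in J_k$.

**Rule S (shifts).** Take $I_0=\emptyset$ and $b^{-1}=b$. Let $I_{k+1}=J_k\cup\{i_k\}$ after a blocked iteration, and $I_{k+1}=J_k$ otherwise. Set
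$$b_i^k=b_i^{k-1}\quad(i\in I_k),\qquad b_i^k=\max\{b_i^{k-1},\,(a^i)^Tx^k+\delta_k\}\quad(i\notin I_k).$$
Internal iterations, if any, must keep the constraints in $J_k$ active.

Under Rule S, $|I_k|\le n+1$ and $0\le b_i^k-b_i^{k-1}\le\delta_k$. Moreover, every constraint in $I_k$ is active at $x^k$ in $\Omega_k$. This follows by induction, because those in $J_k$ are then active at both ends of $[x^k,y^k]$.

## 4 Convergence

**Assumption A2.** *The sets $\Omega_k$ lie in a convex set on which $\nabla f$ is $L$-Lipschitz and $f\ge f(x^0)-\Delta$. The constant $L$ is taken so that $L\ge1/\sigma_{\min}$.*

Write $h_k=t_k\sigma_k$. The following lemma quantifies the effect of a short step.

**Lemma 4.1.** *Under Assumptions A1 and A2, if iteration $k$ is blocked, then*
$$\chi_{k+1}^2\le(1+2Lh_k+2L^2h_k^2)\,\chi_k^2-\frac{\delta_k^2}{2h_k^2}. \tag{4}$$

*Proof.* Let $g,e,\mu$ be the vectors of Section 2 at iteration $k$, and let $g',e'$ be those at iteration $k+1$. Put $\gamma=g'-g$. Since $x^{k+1}-x^k=h_ke$, we have $\|\gamma\|\le Lh_k\|e\|$.

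The constraints in $J_k$ are active at $y^k$ and hold at $y^{k+1}$. Therefore $\mu^T(y^{k+1}-y^k)\le0$, that is,
$$\sigma_{k+1}\,\mu^Te'\le(1-t_k)\sigma_k\,\mu^Te.$$
As $\mu^Te\ge0$, the safeguard on $\sigma_{k+1}$ gives $\mu^Te'\le\mu^Te$. Using $-g'=\mu+e-\gamma$ in (2), we obtain
$$\chi_{k+1}^2=2\mu^Te'+2(e-\gamma)^Te'-\|e'\|^2\le2\mu^Te+\|e-\gamma\|^2-\|e-e'-\gamma\|^2. \tag{5}$$

Let $a$ be the normal of the blocking constraint. This constraint is not in $I_k$, because those in $I_k$ hold at $y^k$. Its slack at $x^k$ is therefore at least $\delta_k$, and $a^Te\ge\delta_k/h_k$. It belongs to $I_{k+1}$ and is active at $x^{k+1}$, so $a^Te'\le0$. Hence $\|e-e'\|\ge\delta_k/h_k$, and
$$\|e-e'-\gamma\|^2\ge\tfrac12\|e-e'\|^2-\|\gamma\|^2\ge\frac{\delta_k^2}{2h_k^2}-\|\gamma\|^2.$$
Substituting in (5) gives
$$\chi_{k+1}^2\le\chi_k^2+2\|e\|\|\gamma\|+2\|\gamma\|^2-\frac{\delta_k^2}{2h_k^2}.$$
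Since $\|e\|\le\chi_k$, this implies (4). □

**Theorem 4.1.** *Suppose that Assumptions A1 and A2 hold. Then every iteration is well defined. If $\chi_k>\varepsilon$ for $k=0,\dots,N-1$, then*
$$\sum_{k=0}^{N-1}\min\Big\{1,\Big(\frac{L\delta_k}{\varepsilon}\Big)^{2/3}\Big\}\le B,\qquad\text{where } B=2+\frac{34L\Delta}{\alpha\varepsilon^2}. \tag{6}$$
*In particular, the algorithm stops whenever $\sum_k\delta_k^{2/3}=\infty$.*

*Proof.* Assumption A1 gives $t_{\rm break}>0$. We have $-g^Te=\|e\|^2+\mu^Te\ge\|e\|^2$. By the descent lemma and $\alpha\le1/2$, condition (3) therefore holds whenever $Lt\sigma_k\le1$. So backtracking is finite, and it leaves $Lh_k\ge1/10$ if it occurs.

Call iteration $k$ *short* if $Lh_k<1/10$, and *long* otherwise. A short iteration has no backtracking. It also has $t_k<1$, since $L\sigma_k\ge1$. Thus every short iteration is blocked.

Define
$$s_k=\frac{Lh_k\chi_k^2}{\varepsilon^2},\qquad r_k=\frac{L\delta_k}{\varepsilon},\qquad \psi_k=\frac{\varepsilon^2}{\chi_k^2}\in(0,1).$$
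By (2) and (3), $f(x^k)-f(x^{k+1})\ge\alpha h_k\chi_k^2/2$. Consequently,
$$\sum_{k<N}s_k\le\frac{2L\Delta}{\alpha\varepsilon^2}. \tag{7}$$
Also $s_k\ge Lh_k$, so every long iteration has $s_k\ge1/10$.

Let $k\le N-2$ be short. Convexity of $u\mapsto1/u$ and Lemma 4.1 give
$$\psi_{k+1}-\psi_k\ge\frac{\varepsilon^2(\chi_k^2-\chi_{k+1}^2)}{\chi_k^4}\ge\frac{r_k^2}{2s_k^2}-3Lh_k\psi_k\ge\frac{r_k^2}{2s_k^2}-3s_k.$$
By the arithmetic–geometric mean inequality,
$$r_k^{2/3}\le\frac13\Big(\frac{r_k^2}{s_k^2}+2s_k\Big)\le\frac23(\psi_{k+1}-\psi_k)+\frac83s_k. \tag{8}$$

Let $N_L$ be the number of long iterations among $0,\dots,N-2$. The short ones form at most $N_L+1$ runs of consecutive indices. On each run, the differences $\psi_{k+1}-\psi_k$ sum to less than one.

We bound the terms of (6) by one for the long iterations and for iteration $N-1$, and by (8) for the others. The sum is at most
$$1+N_L+\frac23(N_L+1)+\frac83\sum_{\rm short}s_k\le\frac53+\frac{50}{3}\sum_{k<N}s_k.$$
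Inequality (7) now gives (6). □

**Corollary 4.1.** *Under Assumption A2, with Rule P and the safeguard on $\sigma_k$, Algorithm 3.1 stops after at most*
$$B\max\Big\{1,\Big(\frac{\varepsilon}{L\delta}\Big)^{2/3}\Big\}$$
*completed iterations, at an $(\varepsilon,\sigma_k)$-stationary point of (1).*

*Proof.* Apply (6) and the observation that follows (2). □

For $\sigma_k\equiv1/L$ there is no backtracking, and the final point is $\varepsilon$-stationary. Each iteration then needs one gradient, one partial projection and one ratio test.

Under Rule S, the total shift of a constraint is at most $\sum\delta_k$, which must be finite. The classical argument guarantees only a total step length $\sum\delta_k$, so it proves nothing in this case. Theorem 4.1 applies because $\sum\delta_k^{2/3}$ can still diverge.

**Corollary 4.2.** *Let $\varepsilon_{\rm feas}>0$. Suppose that the bounds in Assumption A2 hold on $\{x\mid C_i(x)\le\varepsilon_{\rm feas}\text{ for all }i\}$. Use Rule S, the safeguard on $\sigma_k$, and $\delta_k=\varepsilon_{\rm feas}/N$, where*
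$$N=1+\Big\lfloor\max\Big\{B,\ B^3\Big(\frac{\varepsilon}{L\varepsilon_{\rm feas}}\Big)^2\Big\}\Big\rfloor.$$
*Then Algorithm 3.1 stops at some $k<N$, with a point $x$ and multipliers $\lambda\ge0$ such that*
$$\Big\|\nabla f(x)+\sum_i\lambda_ia^i\Big\|\le\varepsilon,\qquad C_i(x)\le\varepsilon_{\rm feas}\ \text{ for all } i,\qquad C_i(x)\ge0\ \text{ if }\lambda_i>0. \tag{11}$$
*With $\delta_k=\varepsilon_{\rm feas}/(3(k+1)^{3/2})$, which requires no knowledge of $L$ or $\Delta$, it also stops at such a point after finitely many iterations.*

*Proof.* With the first choice, $b_i\le b_i^k\le b_i+\varepsilon_{\rm feas}$ for $k<N$. If the algorithm did not stop, the sum in (6) would equal
$$\min\{N,\ N^{1/3}(L\varepsilon_{\rm feas}/\varepsilon)^{2/3}\}>B,$$
which is impossible. With the second choice, $\sum\delta_k<\varepsilon_{\rm feas}$ and $\sum\delta_k^{2/3}=\infty$.

At termination, $\mu$ is a nonnegative combination of the normals in $J_k$, and $\|g+\mu\|=\|e\|\le\varepsilon$. These constraints are active at $x^k$ in $\Omega_k$, so they satisfy $C_i(x^k)=b_i^k-b_i\ge0$. □

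Neither corollary involves the dimension, the number of constraints, the size of the multipliers, or the angles between the constraints.

## 5 Convex Problems

In this section $f$ is convex, with an $L$-Lipschitz gradient on $\mathbb R^n$. The case $L=0$ is allowed. Problem (1) has a solution $x^*$, with value $f^*$, such that
$$\|x^0-x^*\|\le R,\qquad f(x^0)-f^*\le\Delta.$$
We put $\ell=\ln(2\Delta/\varepsilon)$ and assume that $2\le\ell\le(R/\delta)^2$.

**Algorithm 5.1. (Accelerated Partial Projection)**
Set $\bar t=\frac14(\delta^2\ell/R^2)^{1/3}$, $x\leftarrow x^0$, $v\leftarrow x^0$ and $A\leftarrow R^2/(2\Delta)$.

**Step 1.** If $A\ge R^2/\varepsilon$, return $x$. Otherwise, set $Q=\Omega(x,\delta)$ and $v\leftarrow P_Q(v)$. Let $t$ be the largest number in $(0,\bar t\,]$ with $2Lt^2A\le1-t$, and put $\lambda=tA/(1-t)$.

**Step 2.** Perform a ratio test from $x$ along $2t(v-x)$. If it returns a blocking constraint $i$, set $v\leftarrow v-C_i(v)a^i$ and go to Step 1.

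**Step 3.** Compute
$$w=x+t(v-x),\qquad v^+=P_Q(v-\lambda\nabla f(w)),\qquad x^+=x+t(v^+-x).$$
Let $\theta$ be the result of a ratio test from $x$ along $x^+-x$, and put $\gamma=\theta(1-t)/(1-\theta t)$.

**Step 4.** Set $x\leftarrow x+\theta(x^+-x)$, $v\leftarrow v+\gamma(v^+-v)$ and $A\leftarrow A+\gamma\lambda$. Go to Step 1.

The points $x$ and $w$ are always feasible.

**Theorem 5.1.** *Under the assumptions of this section, Algorithm 5.1 returns $x\in\Omega$ with $f(x)-f^*\le\varepsilon$ after at most*
$$1+\sqrt{8LR^2/\varepsilon}+6\,(R\ell/\delta)^{2/3}$$
*iterations.*

*Proof.* Let
$$E(x,v,A)=A(f(x)-f^*)+\tfrac12\|v-x^*\|^2.$$
This quantity is nonnegative at the iterates and is initially at most $R^2$. The projection in Step 1 does not increase it, since $x^*\in Q$. Note that $t\le\bar t\le1/4$.

Suppose that Step 2 finds a blocking constraint $i$. As $x,v\in Q$, we have $C_i(x)<-\delta$. From $(1-2t)C_i(x)+2tC_i(v)>0$ we get $C_i(v)>\delta/(4t)$. The new $v$ is the projection of $v$ onto a half-space containing $x^*$. Hence $E$ decreases by at least $\delta^2/(32\bar t^{\,2})$.

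Now consider Step 3. Write $g=\nabla f(w)$ and $A^+=A+\lambda$. Then $\lambda=tA^+$, $Lt^2A^+\le1/2$ and $x^+-w=t(v^+-v)$. Smoothness and convexity give
$$A^+f(x^+)\le Af(x)+\lambda f^*+\lambda g^T(v^+-x^*)+\tfrac14\|v^+-v\|^2.$$
The definition of $v^+$ gives
$$2\lambda g^T(v^+-x^*)\le\|v-x^*\|^2-\|v^+-x^*\|^2-\|v^+-v\|^2.$$
Therefore $E(x^+,v^+,A^+)\le E(x,v,A)-\frac14\|v^+-v\|^2$.

The choice of $\gamma$ ensures that
$$(A+\gamma\lambda)\theta=\gamma A^+,\qquad (A+\gamma\lambda)(1-\theta)=(1-\gamma)A.$$
By convexity, the value of $E$ after Step 4 is at most $(1-\gamma)E(x,v,A)+\gamma E(x^+,v^+,A^+)$. So $E$ decreases by at least $\frac\gamma4\|v^+-v\|^2$.

Suppose that $\theta<1$. The blocking constraint has slack greater than $\delta$ at $x$, because $x,x^+\in Q$. Its slack at $w$ exceeds $\delta/2$, because $w$ is the midpoint of $x$ and the feasible point tested in Step 2. The new iterate is $(1-\theta)x+\theta w+\theta t(v^+-v)$, and the constraint is active there. Hence $\theta t\|v^+-v\|\ge\delta/2$. Since $\gamma\ge\frac34\theta^2$, the decrease of $E$ is again at least $\delta^2/(32\bar t^{\,2})$.

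It follows that at most $32R^2\bar t^{\,2}/\delta^2=2(R\ell/\delta)^{2/3}$ iterations end in Step 2 or have $\theta<1$. Every other iteration replaces $A$ by $A^+$, and falls into one of two cases.

- If $t=\bar t$, then $\ln A$ increases by at least $\bar t$.
- If $t<\bar t$, then $2Lt^2A^+=1$, and $\sqrt A$ increases by at least $t\sqrt{A^+}/2=1/\sqrt{8L}$.

Thus $A$ reaches $R^2/\varepsilon$ after at most $1+\ell/\bar t+\sqrt{8LR^2/\varepsilon}$ such iterations, and $\ell/\bar t=4(R\ell/\delta)^{2/3}$. At that moment $f(x)-f^*\le E/A\le\varepsilon$. □

In particular, the rate $O(\sqrt{LR^2/\varepsilon})$ obtained with exact projections is preserved as long as $\delta\ge R\ell\,(\varepsilon/LR^2)^{3/4}$.

## 6 Lower Bounds

### 6.1 The model

A method is given a polytope $S\supset\Omega$, defined by some of the constraints. It may be randomized, and it may evaluate $f$ and $\nabla f$ anywhere in $S$. It learns about the other constraints through one of the following kinds of call.

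- A *slack call* at $z\in S$ returns all the constraints in $I(z,\delta)$, including the violated ones.
- A *ball call* at $z,z'\in S$ reports whether $z\in\Omega$. If so, it returns the last feasible point $z''$ on the segment from $z$ to $z'$, together with the set $\Omega\cap B(z'',\delta)$.

A ratio test can be answered by one slack call at the last point of the segment that lies in $S$. So lower bounds for slack calls apply to every method that uses ratio tests and inspects $f$ and the nearly active constraints at feasible points.

We let $M$ be an arbitrary bound on the total number of points that the method submits, including its output. The dimension of our examples grows with $M$, but the bounds on the number of calls do not depend on $M$.

In all the examples, $x^0=0$ and $S$ is a product of $F$ scaled copies of
$$T=\{x\in\mathbb R^m\mid x\ge0,\ \textstyle\sum_jx_j\le1\}.$$
One coordinate of each factor is *marked*, independently and uniformly at random. The *level* $u\in[0,1]$ of a factor is its marked coordinate divided by its scale. The factors are arranged in groups $0,1,2,\dots$ Given $\omega>0$, a point is *$t$-blind* if all levels in the groups after group $t$ are at most $\omega$.

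**Lemma 6.1.** *Suppose that, at $t$-blind points, $f$ and $\nabla f$ agree with functions of the point and the marks in groups $0,\dots,t$. Suppose also that the answer to a call at $t$-blind points agrees with a function of those points and the marks in groups $0,\dots,t+1$. If $m\ge3MF/\omega$, then, with probability at least $2/3$, a method that makes at most $t$ calls returns a point that is $t$-blind or lies outside $S$.*

*Proof.* Simulate the method, answering by means of these functions with $t$ equal to the number of calls already made. A point submitted after $t$ calls is then independent of the marks in later groups. At most $1/\omega$ coordinates of a point of $T$ exceed $\omega$. So, except with probability $MF/(\omega m)\le1/3$, every point submitted in $S$ is blind when it is submitted. In that event the simulation coincides with the true run. □

Below we always take $m=\lceil3MF/\omega\rceil$. Averaging over the marks then gives a single problem on which the method fails with probability at least $2/3$. All the examples have $p\le3n$.

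### 6.2 Nonconvex problems

**Theorem 6.1.** *Assume that $\delta\le70\varepsilon/L$ and $K=\lfloor L\Delta/(9792\,\varepsilon^2)\rfloor\ge2$. Put*
$$N=\Big\lfloor\Big(\frac{70\varepsilon}{L\delta}\Big)^{2/3}\Big\rfloor\ \text{ for slack calls},\qquad N=\Big\lfloor\frac{70\varepsilon}{L\delta}\Big\rfloor\ \text{ for ball calls}.$$
*Consider a method that submits at most $M$ points and makes fewer than $(K-1)N$ calls. In sufficiently high dimension, there is a problem (1) on which it fails to return an $\varepsilon$-stationary point with probability at least $2/3$. In this problem, $\nabla f$ is $L$-Lipschitz on $S$ and $f\ge f(x^0)-\Delta$ on $S$.*

*Proof.* Put
$$\rho=1632\,\varepsilon/L,\qquad \beta=6\rho\varepsilon,\qquad \eta=1/(8N),\qquad \omega=\eta/2.$$

*The constraints.* There are $K$ blocks. Block $q$ has one factor $(q,0)$ of scale $\rho$, and factors $(q,1),\dots,(q,2N)$ of scale $\rho/\sqrt N$. Its diameter is at most $\sqrt6\rho$. For $l=1,\dots,2N$ we add the *link* $(q,l)$, which is
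$$u_{q,l-1}-u_{q,l}\le\eta\ \text{ for slack calls},\qquad u_{q,0}-u_{q,l}\le l\eta\ \text{ for ball calls},$$
with its row scaled to unit norm.

In both cases $\Omega$ is a product over the blocks. It contains $0$ and the point whose levels all equal one. Define $\kappa_q=\frac1N\sum_{l>N}u_{q,l}$. On $\Omega$ we have
$$u_{q,0}\ge\tfrac12\ \Longrightarrow\ \kappa_q\ge\tfrac14. \tag{12}$$

*The objective.* Let $\Psi$ be the nondecreasing $C^1$ function that equals $0$ up to $1/8$, equals $1$ from $1/4$ on, and consists of two symmetric quadratic pieces in between. Then $0\le\Psi'\le16$, and $\Psi'$ is $256$-Lipschitz. With $\kappa_0=1$, define
$$f=-\beta\sum_{q=1}^K\Psi(\kappa_{q-1})\,u_{q,0}.$$
The linear forms $\rho\kappa_q$ and $\rho u_{q,0}$, for $q\ge1$, are orthonormal, and different terms use different forms. So $\nabla f$ is Lipschitz on $S$ with constant $272\beta/\rho^2=L$. Also $f(0)=0$, and $f\ge-K\beta\ge-\Delta$ on $S$.

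*The groups.* Group $0$ consists of $(1,0)$. For $1\le l<N$, the factor $(q,l)$ forms group $(q-1)N+l$. Group $qN$ consists of $(q,N),\dots,(q,2N)$, together with $(q+1,0)$ if $q<K$.

*The hypotheses of Lemma 6.1.* Term $q$ of $f$ involves only marks in group $(q-1)N$. If that group comes after group $t$, then $\kappa_{q-1}\le\omega<1/8$ at every $t$-blind point, and the term vanishes near that point. This gives the hypothesis on $f$.

Let $\Omega^{t+1}$ be obtained from $\Omega$ by deleting every link $(q,l)$ whose factor $(q,l)$ comes after group $t+1$. It depends only on the marks in groups $0,\dots,t+1$. We show that calls at $t$-blind points have the same answers for $\Omega$ and $\Omega^{t+1}$.

Consider slack calls first. For a deleted link $(q,l)$, the factor $(q,l-1)$ comes after group $t$. Hence $u_{q,l-1}\le\eta/2$, and the normalized slack of the link is at least
$$\frac{\eta}{2}\cdot\frac{\rho}{\sqrt{2N}}=\frac{\rho}{16\sqrt2\,N^{3/2}}>\delta.$$
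The link is therefore not reported.

Now consider ball calls. Let $(q,l)$ be the first factor of group $t+1$, and let $z\in\Omega^{t+1}$ be $t$-blind. Link $(q,l)$ gives $u_{q,0}\le l\eta+\eta/2$ at $z$. For $q'>q$, blindness gives $u_{q',0}\le\eta/2$. Since $\delta/\rho\le\eta/2$, throughout $B(z,\delta)$ we have
$$u_{q,0}\le(l+1)\eta,\qquad u_{q',0}\le\eta\quad(q'>q).$$
On this ball, all deleted links follow from nonnegativity of the levels. Thus $\Omega\cap B(z,\delta)=\Omega^{t+1}\cap B(z,\delta)$. The set of $t$-blind points is convex, so this applies along the whole submitted segment, and the answers agree.

*Failure of stationarity.* The factor $(K,0)$ belongs to group $(K-1)N$. By Lemma 6.1, with probability at least $2/3$ the output $x$ is infeasible or has $u_{K,0}<1/2$. Suppose that it is feasible, and let $q$ be the first block with $u_{q,0}<1/2$. By (12), $\Psi(\kappa_{q-1})=1$.

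Let $x_q$, $g_q$ and $y_q$ be the components in block $q$ of $x$, $\nabla f(x)$ and $P_\Omega(x-\nabla f(x)/L)$. Let $z_q$ be the feasible point of that block whose levels all equal one. Since $\Psi'\ge0$,
$$-g_q^T(z_q-x_q)\ge\beta/2,\qquad \|g_q\|\le17\beta/\rho=L\rho/16.$$
The projection splits over the blocks, so $-g_q^T(z_q-y_q)\le L(y_q-x_q)^T(z_q-y_q)$. It follows that
$$\frac\beta2\le L\|y_q-x_q\|\Big(\sqrt6\rho+\frac{\rho}{16}\Big).$$
Hence $L\|y_q-x_q\|>\beta/(6\rho)=\varepsilon$, and $x$ is not $\varepsilon$-stationary. □

For slack calls, this matches Corollary 4.1 up to a constant factor. When $\delta>70\varepsilon/L$, the corollary is matched by the known bound of [4]: in high dimension, randomized methods need order $L\Delta/\varepsilon^2$ evaluations even without constraints.

For ball calls, the bound has order $\Delta/(\varepsilon\delta)$. So the exponent $2/3$ depends on a specific feature of $\Omega(z,\delta)$. This set retains constraints with small slack even when they are redundant near $z$.

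### 6.3 Convex problems

**Theorem 6.2.** *Let $\ell=\ln(2\Delta/\varepsilon)$ satisfy $2\le\ell\le(R/\delta)^2$, and assume that $N=\lfloor(R\ell/\delta)^{2/3}/50\rfloor\ge1$. Consider a method that submits at most $M$ points and makes fewer than $N$ slack calls. In sufficiently high dimension, there is a linear program with $\|x^0-x^*\|\le R$ and $f(x^0)-f^*=\Delta$ on which it fails, with probability at least $2/3$, to return $x\in\Omega$ with $f(x)-f^*\le\varepsilon$.*

*Proof.* Take factors $0,\dots,N$ of scale $r=R/\sqrt{N+1}$, with factor $l$ forming group $l$. Put $\eta=5\delta/r$ and $\omega=\eta/4$. Since $N+1\le2N$,
$$\eta\le(\delta^2\ell/R^2)^{1/3}\le1,\qquad \eta N\le\ell/50.$$
Let $f=\Delta(1-u_0)$, and add the links
$$1-u_l\le(1+\eta)(1-u_{l-1}),\qquad l=1,\dots,N.$$
The origin is feasible. The point whose levels all equal one is a solution, has norm $R$, and gives $f^*=0$.

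If $u_{l-1}\le\omega$, the normalized slack of link $l$ is at least $r\eta/(2\sqrt5)>\delta$. Lemma 6.1 therefore applies. With probability at least $2/3$, the output is infeasible or has $u_N\le1/4$. For a feasible output with $u_N\le1/4$, the links give
$$f(x)\ge\tfrac34\Delta(1+\eta)^{-N}\ge\tfrac34\Delta e^{-\ell/50}>2\Delta e^{-\ell}=\varepsilon.\qquad\square$$

## 7 Final Remarks

In high dimension, the number of iterations attainable with partial projections grows like $\delta^{-2/3}$ as $\delta$ decreases. For nonconvex problems the iteration of [1] attains this order, essentially as it was proposed. The same estimate shows that a small feasibility tolerance allows one to project onto active constraints only.

Our bounds count iterations, and no numerical experiments are reported. Under Rule P, a nearly active set may still be large. Under Rule S it is small, but we have not shown that the bound of Corollary 4.2 is optimal. The lower bounds need a large dimension, and better bounds may hold when $n$ is fixed.

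Finally, Algorithm 3.1 differs from the complete method of [1] in its stopping test and in what it permits after a blocked step. There it limits the decrease of the spectral coefficient and postpones internal iterations. We do not know whether these two restrictions are necessary.

## References

[1] M. Andretta, E. G. Birgin and J. M. Martínez, Partial spectral projected gradient method with active-set strategy for linearly constrained optimization, *Numerical Algorithms* 53, pp. 23–52, 2010.

[2] A. Auslender and M. Teboulle, Interior gradient and proximal methods for convex and conic optimization, *SIAM Journal on Optimization* 16, pp. 697–725, 2006.

[3] E. G. Birgin, J. M. Martínez and M. Raydan, Nonmonotone spectral projected gradient methods on convex sets, *SIAM Journal on Optimization* 10, pp. 1196–1211, 2000.

[4] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184, pp. 71–120, 2020.

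[5] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford, Optimal and adaptive Monteiro–Svaiter acceleration, *Advances in Neural Information Processing Systems* 35, 2022.

[6] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *Advances in Neural Information Processing Systems* 33, 2020.

[7] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, Thinking inside the ball: near-optimal minimization of the maximal loss, *Conference on Learning Theory*, 2021.

[8] P. E. Gill, W. Murray, M. A. Saunders and M. H. Wright, A practical anti-cycling procedure for linearly constrained optimization, *Mathematical Programming* 45, pp. 437–474, 1989.

[9] D. Goldfarb and A. Idnani, A numerically stable dual method for solving strictly convex quadratic programs, *Mathematical Programming* 27, pp. 1–33, 1983.

[10] J. A. J. Hall and K. I. M. McKinnon, The simplest examples where the simplex method cycles and conditions where EXPAND fails to prevent cycling, *Mathematical Programming* 100, pp. 133–150, 2004.

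[11] K. C. Kiwiel, An aggregate subgradient method for nonsmooth convex minimization, *Mathematical Programming* 27, pp. 320–341, 1983.

[12] M. Muehlebach and M. I. Jordan, On constraints in first-order optimization: a view from non-smooth dynamical systems, *Journal of Machine Learning Research* 23, 2022.

[13] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[14] M. J. D. Powell, A tolerant algorithm for linearly constrained optimization calculations, *Mathematical Programming* 45, pp. 547–566, 1989.

[15] P. Richtárik, K. Gruntkowska and H. Li, Broximal gradient descent: a projection-free sister of projected gradient descent, arXiv:2605.08850, 2026.

[16] G. Zoutendijk, *Methods of Feasible Directions*, Elsevier, 1960.
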